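# Vertical federated learning beyond the limit of entity resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two data providers hold different features of partly overlapping populations. Only a noisy identifier attached to each record connects their files. Existing analyses of federated learning in this setting need entity resolution to be nearly perfect. We determine when learning is possible at all, with no assumption on how features and labels depend on the identifiers or on their errors.

First, for every noise model, the minimax error of the ridge-regularised Taylor classifier equals $n^{-1/2}$ plus the value of an explicit convex program, within a factor $O(\log n)$. The learner that attains this links nothing. It averages over all pairs of records with signed weights, and it runs under additively homomorphic encryption.

Second, take $n=2^{R\ell}$ records with uniform $\ell$-bit identifiers, in which up to a fraction $\delta$ of the bits is corrupted. Entity resolution breaks down at the Shannon capacity $R=1-h_2(\delta)$. We prove that learning has a strictly larger sharp threshold, equal to the rate $J(\delta)$ of Delsarte's linear programming bound for binary codes. Between the two thresholds, halfspaces are agnostically learnable even when every algorithm gets almost all links wrong. Above $J(\delta)$, no learner beats a coin flip in the worst case.

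## 1 Introduction

Organisations that want to train a model on their combined features rarely share a reliable key. The standard remedy has two phases: match the records on noisy identifiers, then learn from the matched table. Hardy et al. (2017) built a private system of this kind, with bit strings as identifiers, and asked how the mistakes of the first phase affect the second. They showed that the classifier survives $o(\sqrt n)$ wrong swaps among $n$ records, or more if the swapped records are nearly identical. They also called for entity resolution designed with learning as its objective.

This leaves a basic question open. How noisy can identifiers be before *no* method can learn, and is that the point at which they stop identifying anybody?

The difficulty is that identifiers are informative. Names, addresses and birth dates are correlated with the features, so wrongly paired records resemble each other in unknown ways. Their contribution is a bias, which cannot be assumed to average out. We therefore allow arbitrary dependence between features, labels, identifiers and identifier errors.

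**Contributions** — We give three results.

- **A minimax characterisation for every noise model.** One convex program, whose value we call the *ambiguity*, gives the best achievable drift of the classifier up to a logarithmic factor, in any dimension (Theorem 1). Its solution is a matrix of signed weights that replaces the linkage. The lower bound applies to all algorithms, private or not.
- **The exact learning capacity of bit strings.** Below the rate $J(\delta)$, halfspaces are agnostically learnable. Above it, even a label that almost always equals one binary feature, up to a fixed sign, cannot be learned (Theorem 2).
- **Learning is strictly easier than linking.** At every noise level there is an exponentially wide range of file sizes in which distribution-free learning succeeds, although only a vanishing fraction of the links can be found (Theorem 3).

Section 2 reviews earlier work. Section 3 fixes the setting, Section 4 describes the learner and Section 5 states the theorems. All proofs are in the Appendix.

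## 2 Related work

Nock et al. (2018, 2021) extend the analysis of Hardy et al. (2017) to wide families of losses. They give sufficient conditions on a given linkage. Patrini et al. (2016) avoid linkage by aggregating over shared features, with labels known to all parties. In statistics, Scheuren and Winkler (1993) and Lahiri and Larsen (2005) correct regression with match probabilities, treating linkage errors as non-informative. Wu et al. (2022) train on several similar candidates per record. Chen et al. (2026) study supervised learning when the correspondence is hidden in a bipartite graph.

The limits of linking itself are studied as database alignment (Cullina et al., 2018; Shirani et al., 2019). Detecting that two unlinked files are dependent is much easier than linking them, when their joint law is known (Jiao et al., 2025). Here the law is unknown, and its marginals are a nuisance that can imitate the links. We know of no earlier minimax characterisation or sharp threshold for that problem.

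Our lower bound builds on a classical ambiguity of point processes: clustering and random intensity can produce the same law (Bartlett, 1964; Milne and Westcott, 1972). Matching an estimator to a lower bound by convex duality is in the spirit of Polyanskiy and Wu (2019).

The function $J$ comes from coding theory. Salmon (2026a,b) determined the rate of Delsarte's program, using an obstacle problem that he solved with elliptic integrals. The same obstacle problem arises here. **Its solution is his**, and our Lemma E is a short verification of the properties we need. Lemma F starts from a smoothed form of his mass concentration estimate. Our converse needs an object that feasibility for Delsarte's program does not supply: an almost nonnegative function, concentrated on a Hamming ball, with small Fourier $\ell_1$ norm. Lemma G constructs it.

## 3 Setting and primitives

**Identifiers** — Providers $\mathsf A$ and $\mathsf B$ use identifiers $s$ and $t$ from finite sets, with laws $\mu$ and $\nu$ of full support. A *noise model* $\mathcal N$ is a nonempty closed convex set of couplings of $\mu$ and $\nu$. It expresses what is known about the two identifiers of one entity, and may be a single coupling. We write $L_\rho$ for the density of $\rho\in\mathcal N$ with respect to $\mu\otimes\nu$.

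**Data** — A record of $\mathsf A$ is $a=(s,x_{\mathsf A},y)$, with label $y\in\{-1,1\}$. A record of $\mathsf B$ is $b=(t,x_{\mathsf B})$. We put $x=(x_{\mathsf A},x_{\mathsf B})\in\mathbb R^d$. A *domain* consists of

- a law $P$ of $(a,b)$ for common entities, whose $(s,t)$-marginal lies in $\mathcal N$;
- laws $Q_{\mathsf A},Q_{\mathsf B}$ of unmatched records, with identifier marginals $\mu,\nu$.

Nothing else is assumed. Given an overlap $q\in(0,1]$, we draw $n$ independent pairs $(a_i,b_i)$ from
$$qP+(1-q)\,Q_{\mathsf A}\otimes Q_{\mathsf B}.$$
The learner knows $\mathcal N$ and $q$. It receives the two files, each shuffled independently.

**Goals** — The Taylor loss of Hardy et al. (2017), with ridge parameter $\lambda>0$, is
$$\ln2-\tfrac12\theta^\top u+\tfrac18\theta^\top\Sigma\theta+\lambda\|\theta\|^2,\qquad u=\mathbb E_P[yx],\quad \Sigma=\mathbb E_P[xx^\top].$$
Its minimiser is $\theta^*=2(\Sigma+8\lambda I)^{-1}u$. We study the drift $\|\hat\theta-\theta^*\|$ of an estimate $\hat\theta$, and the error $\mathrm{err}(h)=P(h(x)\ne y)$ of a classifier $h$.

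**Norms** — For real kernels on pairs of identifiers, let $\langle W,M\rangle=\mathbb E_{\mu\otimes\nu}[WM]$ and $\|W\|_2^2=\langle W,W\rangle$. The factorisation norm is
$$\gamma_2(M)=\min\Big\{\max_s\|\alpha_s\|\,\max_t\|\beta_t\| : M(s,t)=\alpha_s^\top\beta_t\Big\}.$$
Its dual norm is $\gamma_2^*(W)=\max\{\langle W,M\rangle:\gamma_2(M)\le1\}$.

**Encryption** — As in Hardy et al. (2017), a coordinator $\mathsf C$ receives the identifiers and holds the private key of an additively homomorphic scheme. The parties are honest but curious and do not collude. We ignore rounding.

## 4 Learning with signed links

Fix a real kernel $W$. For a function $F$ of two records, estimate $\mathbb E_PF$ by
$$\hat{\mathbb E}_WF=\frac1{qn}\sum_{i,j=1}^nW(s_i,t_j)\,F(a_i,b_j).\tag{1}$$
This sum does not depend on the order of either file. Weights may be negative, so false pairs can cancel each other.

> **Algorithm 1: Taylor classifier with signed links**
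>
> 1. $\mathsf A$ and $\mathsf B$ send their identifiers to $\mathsf C$.
> 2. $\mathsf C$ encrypts the numbers $W(s_i,t_j)$ and sends them to $\mathsf A$.
> 3. For each $j$, $\mathsf A$ computes an encryption of $\sum_iW(s_i,t_j)\,(1,\ y_i,\ x_{\mathsf Ai},\ y_ix_{\mathsf Ai},\ x_{\mathsf Ai}x_{\mathsf Ai}^\top)$, rerandomises it and sends it to $\mathsf B$.
> 4. $\mathsf B$ multiplies by its own features and sums over $j$. This gives encryptions of $\hat u=\hat{\mathbb E}_W[yx]$ and $\hat\Sigma=\hat{\mathbb E}_W[xx^\top]$, which it rerandomises and sends to $\mathsf C$.
> 5. $\mathsf C$ decrypts, takes the positive semidefinite part $\hat\Sigma_+$ of $\hat\Sigma$, and returns $\hat\theta=2(\hat\Sigma_++8\lambda I)^{-1}\hat u$.

The providers receive only ciphertexts and the model. The coordinator receives the identifiers, $\hat u$ and $\hat\Sigma$. The cost is $O(n^2d^2)$ ciphertext operations.

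For the classification error, we use an affine halfspace $\hat h$ that minimises $\hat{\mathbb E}_W\mathbf 1[h(x)\ne y]$. We make no efficiency claim for this minimisation.

## 5 Theoretical assessment

### 5.1 The key parameter

**Definition.** The *ambiguity* of $\mathcal N$ at size $n$ is
$$\Psi_n(\mathcal N)=\min_W\Big\{\max_{\rho\in\mathcal N}\mathbb E_\rho|1-W|+\max\big(n\gamma_2^*(W),\ \|W\|_2\big)\Big\}.\tag{2}$$

Each quantity measures one source of error in (1). True pairs should have weight close to one. The bias of the false pairs is controlled by $n\gamma_2^*(W)$, and their fluctuation by $\|W\|_2$. Taking $W=0$ shows that $\Psi_n\le1$.

### 5.2 The minimax drift

**Theorem 1.** *Fix $q\in(0,1)$ and $\lambda>0$. There are $c,C,n_0>0$, depending only on $q$ and $\lambda$, such that for all $n\ge n_0$ and every noise model $\mathcal N$,*
$$c\left(\frac{\Psi_n(\mathcal N)}{\ln n}+\frac1{\sqrt n}\right)\le\inf_{\hat\theta}\ \sup\ \mathbb E\|\hat\theta-\theta^*\|\le C\left(\Psi_n(\mathcal N)+\frac1{\sqrt n}\right).$$
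*The infimum is over all learners. The supremum is over domains with $\|x_{\mathsf A}\|,\|x_{\mathsf B}\|\le1$, in any dimensions in which $\mathsf B$ has at least one feature. Algorithm 1, run with a minimiser of (2), attains the upper bound, also when $q=1$.*

(proof in Appendix, Section IV)

Markov's inequality turns this into margin immunity in the sense of Hardy et al. (2017). With probability $1-O((\Psi_n+n^{-1/2})/\kappa)$, every example with margin above $\kappa$ under $\theta^*$ is classified correctly by $\hat\theta$. No count of linkage mistakes enters the bound.

### 5.3 The learning capacity of bit strings

Let $\mu=\nu$ be uniform on $\{0,1\}^\ell$. Let $\mathcal N_\ell(\delta,\eta)$ contain all couplings under which the Hamming distance $|s\oplus t|$ exceeds $\delta\ell$ with probability at most $\eta$. The learner thus knows a similarity threshold and its recall, and nothing more about the noise.

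Let $K,E$ be the complete elliptic integrals of modulus $\kappa\in(0,1)$, and let $K'=K(\sqrt{1-\kappa^2})$. Put
$$\delta_+(\kappa)=\frac12-\frac E\pi,\qquad\delta_-(\kappa)=\frac12-\frac{E-(1-\kappa^2)K}{\pi\kappa},\qquad B(\kappa)=\frac{\ln\kappa}4+\frac{(1-\kappa^2)KK'}{2\pi},$$
and define
$$J(\delta_\pm(\kappa))=\frac12\pm\frac{B(\kappa)}{\ln2},\qquad J\Big(\frac12-\frac1\pi\Big)=\frac12.$$
The function $J$ decreases continuously from $1$ to $0$ on $(0,1/2)$. By Salmon (2026b, Theorem 1.1), it is the exponential rate of Delsarte's bound at relative distance $\delta$.

**Theorem 2.** *Fix $\delta\in(0,1/2)$, $q\in(0,1]$ and $R>0$. Let $n=\lfloor2^{R\ell}\rfloor$ and $\mathcal N=\mathcal N_\ell(\delta,\eta)$.*

*(i) Suppose $R<J(\delta)$. There is $c>0$ such that the following holds for all large $\ell$, with a kernel $W$ that depends only on Hamming distance. For every $\eta\ge0$, $W$ witnesses $\Psi_n(\mathcal N)\le\eta+n^{-c}$. For every dimension $d$ and every domain,*
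$$\mathbb E\,\mathrm{err}(\hat h)\le\inf_{h\text{ halfspace}}\mathrm{err}(h)+2\eta+d\,n^{-c}.$$

*(ii) Suppose $R>J(\delta)$, and fix any $\eta>0$. Then $\Psi_n(\mathcal N)\to1$ as $\ell\to\infty$. For every learner there is a domain with one binary feature on which some halfspace has error $o(1)$, while the learner has expected error at least $\frac12-o(1)$.*

(proof in Appendix, Section VI)

Part (ii) persists if $\eta\to0$ slowly enough. The minimax excess error then tends to $0$ below $J(\delta)$ and is at least $\frac12-o(1)$ above it. The kernel in part (i) solves a linear program with $O(\ell)$ variables and constraints.

### 5.4 Learning where entity resolution is impossible

Let $h_2$ be the binary entropy. When $R<1-h_2(\delta)$, a union bound shows that thresholding the distance links all but a fraction $\eta+o(1)$ of the common entities correctly. Above this rate linking fails, even with the help of the features. This is the usual strong converse of channel coding, in the form we need (compare Shirani et al., 2019).

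**Theorem 3.** *Fix $q<1$, $\eta>0$ and $R>1-h_2(\delta)$. Choose $\delta'\in(0,\delta)$ with $R>1-h_2(\delta')$. Under $P$, let $t$ be obtained from $s$ by flipping bits independently with probability $\delta'$. This coupling lies in $\mathcal N_\ell(\delta,\eta)$ for large $\ell$. Suppose that $Q_{\mathsf B}$ is the marginal of $P$ and that the features take at most $2^{o(\ell)}$ values. Then every algorithm that assigns one record of $\mathsf B$ to each record of $\mathsf A$ is correct on an expected fraction $o(1)$ of the common entities.*

(proof in Appendix, Section VII)

Samorodnitsky (2001) proved that the Delsarte rate is at least the average of $1-h_2(\delta)$ and the strictly larger quantity $h_2\big(\frac12-\sqrt{\delta(1-\delta)}\big)$. Hence
$$J(\delta)>1-h_2(\delta)\quad\text{for all }\delta\in(0,\tfrac12),$$
and the ratio of the two sides is unbounded as $\delta\to1/2$. Theorems 2(i) and 3 both apply throughout the interval between them.

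| $\delta$ | 0.05 | 0.10 | $\frac12-\frac1\pi$ | 0.25 | 0.35 | 0.45 |
|---|---|---|---|---|---|---|
| Linking: $1-h_2(\delta)$ | 0.714 | 0.531 | 0.316 | 0.189 | 0.066 | 0.007 |
| Learning: $J(\delta)$ | 0.825 | 0.693 | 0.500 | 0.350 | 0.157 | 0.025 |

*Table 1: Thresholds for $(\log_2n)/\ell$. Numerical values are from Salmon (2026b).*

Negative weights are essential for (2) in this interval. Suppose $W\ge0$ and $\mathbb E_\rho|1-W|\le1/4$, with $\rho$ as in Theorem 3. Then $W\ge1/2$ on a set of $\rho$-probability at least $1/2$. This gives $\gamma_2^*(W)\ge\langle W,1\rangle\ge2^{-\ell(1-h_2(\delta')+o(1))}$, so $n\gamma_2^*(W)$ diverges.

## 6 Conclusion

Identifiers can support distribution-free learning after they have stopped identifying entities. The ambiguity measures how far this goes for any noise model, and its minimiser tells the coordinator what to compute in place of a matching. For bit strings, learning needs $(\log_2n)/J(\delta)$ bits per identifier, whereas linking needs $(\log_2n)/(1-h_2(\delta))$.

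The results assume known identifier marginals and a known, constant overlap. We do not know whether the logarithm in Theorem 1 is necessary, or whether the capacity can be reached with subquadratic work.

# Appendix

Lemmas are labelled by letters. Auxiliary notation is local to each section, except that Section VI uses that of Section V.

## I The dual form of the ambiguity

**Lemma A.** *$\Psi_n(\mathcal N)$ is the maximum of $\langle M,1\rangle$ over kernels $M=M_1+M_2$ such that $|M|\le L_\rho$ for some $\rho\in\mathcal N$ and $\gamma_2(M_1)/n+\|M_2\|_2\le1$.*

*Proof.* Let $\mathcal C$ and $\mathcal D$ be the sets of kernels that satisfy the first and the second condition respectively. Both are convex and compact. The objective in (2) equals
$$\max_{M\in\mathcal C,\ M'\in\mathcal D}\ \langle M,1-W\rangle+\langle M',W\rangle.$$
By the minimax theorem we may take the infimum over $W$ first. It is $\langle M,1\rangle$ if $M=M'$, and $-\infty$ otherwise. ∎

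## II The error of signed averages

Here $\rho$ is the identifier law under $P$, and $C$ denotes absolute constants.

**Lemma B.** *Let $F(a,b)=\alpha(a)\otimes\beta(b)$, where $\alpha,\beta$ take values in Euclidean unit balls. Then*
$$\mathbb E\|\hat{\mathbb E}_WF-\mathbb E_PF\|\le\mathbb E_\rho|1-W|+\frac Cq\Big(n\gamma_2^*(W)+\|W\|_2+n^{-1/2}\Big).$$

*Proof.* Index the records as they were drawn, and let $\xi_i$ indicate that pair $i$ came from $P$. The diagonal part of $q\hat{\mathbb E}_WF$ is
$$\frac1n\sum_i\xi_iF(a_i,b_i)+\frac1n\sum_i\big(W(s_i,t_i)-\xi_i\big)F(a_i,b_i).\tag{3}$$
The first average is within $n^{-1/2}$ of $q\mathbb E_PF$ in expectation. The second has norm at most $\frac1n\sum_i|W(s_i,t_i)-\xi_i|$, whose mean is at most $q\mathbb E_\rho|1-W|+\|W\|_2$.

For $i\ne j$, the records $a_i,b_j$ are independent, with identifier laws $\mu,\nu$. Under their product law, take the Hoeffding decomposition
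$$WF=k_0+k_1(a)+k_2(b)+k_{12}(a,b),$$
in which each nonconstant term is centred in each of its arguments. Let $\alpha'_s$ be a unit vector in the direction of $\mathbb E_b[W(s,t)\beta(b)]$, and let $\beta'_t=\mathbb E[\beta(b)\mid t]$. Then
$$\mathbb E\|k_0+k_1(a)\|\le\mathbb E_{\mu\otimes\nu}\big[W(s,t)\,\alpha_s'^\top\beta'_t\big]\le\gamma_2^*(W).\tag{4}$$
The same bound holds for $k_0+k_2$. So the first three terms contribute at most $5n\gamma_2^*(W)$, in expected norm, to the off-diagonal sum divided by $n$.

Finally, $k_{12}(a_i,b_j)$ and $k_{12}(a_{i'},b_{j'})$ are orthogonal unless $\{i,j\}=\{i',j'\}$, because an index that occurs only once can be integrated out. Hence $\mathbb E\|\sum_{i\ne j}k_{12}(a_i,b_j)\|^2\le2n^2\|W\|_2^2$. ∎

**Lemma C.** *Suppose records range over finite sets. Let $\mathcal F$ be a finite set of $[0,1]$-valued kernels on pairs of records, each with $\gamma_2(F)\le\Gamma$, and put $\Lambda=\ln(2|\mathcal F|)$. Suppose every row of $W$ has $L^2(\nu)$ norm at most $\bar w$, and every column has $L^2(\mu)$ norm at most $\bar w$. Then*
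$$\mathbb E\max_{F\in\mathcal F}|\hat{\mathbb E}_WF-\mathbb E_PF|\le\mathbb E_\rho|1-W|+\frac Cq\Big(n\Gamma\gamma_2^*(W)+\Lambda\bar w+\sqrt{\Lambda/n}\Big).$$

*Proof.* Use the same decomposition. Hoeffding's inequality handles the first average in (3). The bound on the second average is already uniform in $F$.

Absorbing a sign that depends on $a$ into a factorisation of $F$ gives, as in (4), $\mathbb E|k_0+k_1|\le\Gamma\gamma_2^*(W)$. Hence $|k_0|\le\Gamma\gamma_2^*(W)$. Since $|k_1|\le2\bar w$, we also get $\mathbb Ek_1^2\le4\bar w\Gamma\gamma_2^*(W)$. Bernstein's inequality yields
$$\mathbb E\max_F\Big|\sum_ik_1(a_i)\Big|\le C\Big(\sqrt{n\bar w\Gamma\gamma_2^*(W)\Lambda}+\bar w\Lambda\Big)\le2C\big(n\Gamma\gamma_2^*(W)+\bar w\Lambda\big),$$
and likewise for $k_2$.

For $k_{12}$ we use two standard facts (de la Peña and Giné, 1999, Sections 3.5 and 3.2).

- The expected supremum of a completely degenerate $U$-process of order two is at most a constant times that of the process with term $(i,j)$ multiplied by $\varepsilon_i\varepsilon_j$, for independent random signs $\varepsilon_i$.
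- A Rademacher chaos of order two has subexponential norm at most a constant times the $\ell_2$ norm of its coefficients.

Apply them to the symmetric kernel $k_{12}(a_i,b_j)+k_{12}(a_j,b_i)$. For every $F$ we have $|k_{12}|\le|W|+3\bar w$. Therefore $\mathbb E\max_F|\sum_{i\ne j}k_{12}(a_i,b_j)|\le C\Lambda n\bar w$. ∎

## III Unmatched records can imitate links

In this section $\mathsf A$ holds only $(s,y)$, and $\mathsf B$ holds $(t,v)$ with $v\in\{-1,1\}$. Given $|M|\le L_\rho$ and $\sigma\in[-1,1]$, define
$$P_\sigma(s,y,t,v)=\tfrac14\,\mu(s)\nu(t)\big(L_\rho(s,t)+\sigma M(s,t)\,yv\big).\tag{5}$$
This law has identifier marginal $\rho$, and $\mathbb E_{P_\sigma}[yv]=\sigma\langle M,1\rangle$.

**Lemma D.** *Let $n\ge2$ and $p=1-q\in(0,1)$. Suppose $M=M_1+M_2$, with $\|M_2\|_2\le1$ and $\gamma_2(M_1)\le p^2n/(32\ln n)$. For each $\sigma=\pm1$ there is a prior on $(Q_{\mathsf A},Q_{\mathsf B})$ such that, with $P=P_\sigma$, the resulting laws $\mathbf P_\sigma$ of the two files satisfy*
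$$\mathrm{TV}(\mathbf P_1,\mathbf P_{-1})\le\frac2p\Big(\|M_2\|_2+\frac1{\sqrt{\ln n}}\Big).$$

*Proof.* We move $\sigma$ from $-1$ to $1$, and cancel its effect by changing the correlation between two random fields.

**Encoding** — A signed measure on pairs of multisets of records is a polynomial in commuting variables $X_{s,y},Y_{t,v}$. Independent union of files corresponds to multiplication. The sum $\|\cdot\|_1$ of the absolute values of the coefficients is submultiplicative. Put
$$X_s^\pm=\tfrac12\mu(s)(X_{s,1}\pm X_{s,-1}),\qquad Y_t^\pm=\tfrac12\nu(t)(Y_{t,1}\pm Y_{t,-1}).$$
For a kernel $N$, write $[N]=\sum_{s,t}N(s,t)X_s^-Y_t^-$. Then $P_\sigma=P_0+\sigma[M]$.

**The prior** — Factor $M_1(s,t)=\alpha_s^\top\beta_t$ with $\|\alpha_s\|^2,\|\beta_t\|^2\le\gamma_2(M_1)$. Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $-\sigma I$. Set
$$\varsigma=\frac q{p^2n},\qquad f_s=\sqrt\varsigma\,\alpha_s^\top G,\qquad g_t=\sqrt\varsigma\,\beta_t^\top G'.$$
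Fix a smooth function $\psi$ with bounded derivatives such that $|\psi|\le\frac12$, $0\le\psi'\le1$, and $\psi(z)=z$ for $|z|\le\frac14$. Define
$$Q_{\mathsf A}=\sum_s\big(X_s^++\psi(f_s)X_s^-\big),\qquad Q_{\mathsf B}=\sum_t\big(Y_t^++\psi(g_t)Y_t^-\big).$$
These are probability laws with identifier marginals $\mu,\nu$. With $Z=Q_{\mathsf A}Q_{\mathsf B}$ and $\pi_j=\binom njp^jq^{n-j}$,
$$\mathbf P_\sigma=\sum_{j=0}^n\pi_jP_\sigma^{\,n-j}\,\mathbb E[Z^j].$$

**Hiding one pair** — For every kernel $N$ and every $j\ge1$,
$$\big\|[N]Z^{j-1}\big\|_1\le2\|N\|_2/j.\tag{6}$$
Indeed, the density of $[N]Z^{j-1}$ with respect to $Z^j$ is $j^{-2}\sum_{i,i'\le j}w(a_i,b_{i'})$, where
$$w(a,b)=\frac{N(s,t)\,yv}{(1+\psi(f_s)y)(1+\psi(g_t)v)}.$$
Under $Z$, the function $w$ is centred in each argument and has $L^2$ norm at most $\frac43\|N\|_2$. The $j^2$ summands are therefore orthogonal under $Z^j$, and Cauchy–Schwarz gives (6).

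**Interpolation** — Among the covariances of the fields, only $\mathbb E[f_sg_t]=-\sigma\varsigma M_1(s,t)$ depends on $\sigma$. Put $\tilde M(s,t)=\psi'(f_s)M_1(s,t)\psi'(g_t)$. Gaussian integration by parts gives
$$\frac d{d\sigma}\mathbb E[Z^j]=-\varsigma\sum_{s,t}M_1(s,t)\,\mathbb E\big[\partial_{f_s}\partial_{g_t}Z^j\big]=-\varsigma j^2\,\mathbb E\big[[\tilde M]Z^{j-1}\big].$$
Also $\pi_{j-1}(n-j+1)=(q/p)\,j\pi_j$. Collecting terms,
$$\frac{d\mathbf P_\sigma}{d\sigma}=\frac qp\sum_{j=1}^nj\pi_jP_\sigma^{\,n-j}\,\mathbb E\Big[\Big[M-\frac j{pn}\tilde M\Big]Z^{j-1}\Big].$$
We have $\sum_j\pi_j|1-j/(pn)|\le(pn)^{-1/2}$ and $|\tilde M|\le|M_1|$. So (6) gives
$$\Big\|\frac{d\mathbf P_\sigma}{d\sigma}\Big\|_1\le\frac2p\Big(\|M_2\|_2+\mathbb E\|M_1-\tilde M\|_2+\frac{\|M_1\|_2}{\sqrt{pn}}\Big).\tag{7}$$

Each $f_s$ and $g_t$ has variance at most $1/(32\ln n)$, so it leaves $[-\frac14,\frac14]$ with probability at most $2/n$. Hence $\mathbb E\|M_1-\tilde M\|_2\le2\|M_1\|_2/\sqrt n$.

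Moreover $\max|M_1|\le\gamma_2(M_1)$ and $\langle|M_1|,1\rangle\le\langle L_\rho,1\rangle+\|M_2\|_2\le2$. Hence $\|M_1\|_2^2\le p^2n/(16\ln n)$. The last two terms in the bracket of (7) thus sum to at most $1/\sqrt{\ln n}$. Integrating over $\sigma\in[-1,1]$ and halving proves the lemma. ∎

## IV Proof of Theorem 1

**Upper bound** — Each block of $yx$ and $xx^\top$ has the form required by Lemma B. Projection onto the positive semidefinite cone does not increase the Frobenius distance to $\Sigma$. Since $\|u\|\le\sqrt2$, the resolvent identity gives
$$\|\hat\theta-\theta^*\|\le\frac{\|\hat u-u\|}{4\lambda}+\frac{\|\hat\Sigma-\Sigma\|_F}{16\lambda^2}.$$
Apply Lemma B with a minimiser of (2).

**Lower bound** — Take an optimal $M$ in Lemma A and multiply it by $\epsilon=(1-q)^2/(32\ln n)$. Lemma D then gives $\mathrm{TV}(\mathbf P_1,\mathbf P_{-1})\le\frac12$ for $n\ge n_0(q)$.

Let $v$ be the first feature of $\mathsf B$, and let all other features vanish. Under $P_{\pm1}$, the corresponding coordinate of $\theta^*$ is $\pm2\epsilon\Psi_n/(1+8\lambda)$, whatever the unmatched laws are. Le Cam's two-point bound shows that every learner has average drift at least $\epsilon\Psi_n/(1+8\lambda)$ over the two priors. Some domain in their support has at least this drift.

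For the term $n^{-1/2}$, use (5) with $M=L_\rho/(4\sqrt n)$ and fixed unmatched laws. By Pinsker's inequality, the two samples are at total variation at most $\frac12$ even when the links are revealed. Le Cam's bound applies again. ∎

## V The extremal function

For $z\in\mathbb C$, put
$$H(z)=\tfrac12\max(|1+z|,|1-z|),\qquad\Omega_r(z)=\min\{\ln\max(1,|z|),\ r+\ln H(z)\}.$$
Let $T(z)=(1-z)/(1+z)$. This involution exchanges the unit circle and the extended imaginary axis, and it preserves the half-disk $D_+=\{|z|<1,\ \mathrm{Re}\,z>0\}$. It satisfies
$$H(Tz)=\max(1,|z|)/|1+z|.\tag{8}$$

**Lemma E** (after Salmon, 2026b). *Let $\delta\in(0,\frac12)$ with $\delta\ne\frac12-\frac1\pi$, and let $r=J(\delta)\ln2$. There is a continuous subharmonic function $V$ on $\mathbb C$ with the following properties.*

*(a) $V\le\Omega_r$, $V$ is harmonic off the unit circle and the imaginary axis, and $V(z)-\ln|z|$ has a finite limit at infinity.*

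*(b) Every subharmonic function on $\mathbb C$ bounded by $\Omega_r$ is bounded by $V$ on $D_+$.*

*(c) $V(e^{-\tau+i\omega})=-\tau(\delta+o(1))$ as $\tau\downarrow0$ and $\omega\to0$.*

*Proof.* **Identities** — Let
$$g(k)=\frac{2(K(k)-E(k))}{\pi k},\qquad I=\frac12\int_0^\kappa K'(k)g(k)\,dk.$$
The differentiation formulas for $K,E$ and Legendre's relation show that $B,\delta_+,\delta_-$ have derivatives $-K'g/2$, $g/2$ and $-g/(2\kappa)$. Their limits at $0$ are $\frac12\ln2$, $0$ and $\frac12$. Hence
$$\delta_+=\tfrac12\int_0^\kappa g\,dk,\quad J(\delta_+)\ln2=\ln2-I,\qquad\delta_-=\tfrac12-\tfrac12\int_0^\kappa\frac gk\,dk,\quad J(\delta_-)\ln2=I.\tag{9}$$
With $c_j=4^{-j}\binom{2j}j$, we have $g(k)=\sum_{j\ge1}\frac{2j}{2j-1}c_j^2k^{2j-1}$. Termwise integration by Wallis's formula gives, for $0<w\le1$,
$$\int_0^w\frac{g(k)\,dk}{\sqrt{w^2-k^2}}=\sum_{j\ge1}\frac{c_jw^{2j-1}}{2j-1}=\frac{1-\sqrt{1-w^2}}w.\tag{10}$$

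**Harmonic measures** — The map $\zeta=2z/(1-z^2)$ sends $D_+$ conformally onto the right half-plane. Let $S_k$ be the segment of the imaginary diameter on which $|\zeta|\le k$. Let $G_k$ be continuous on the closed unit disk, harmonic inside it off $S_k$, equal to $1$ on $S_k$ and equal to $0$ on the circle. Then $-G_k$ is subharmonic in the disk. On $D_+$,
$$1-G_k(z)=\frac1{K'(k)}\,\mathrm{Re}\int_0^\zeta\frac{dx}{\sqrt{(x^2+k^2)(x^2+1)}}.\tag{11}$$
Indeed, this Schwarz–Christoffel integral maps the half-plane onto a rectangle of width $K'(k)$. Its vertical sides correspond to $S_k$ and to the semicircle. The right side of (11) extends harmonically across the other two sides by even reflection.

From (11) we read off
$$1-G_k=\frac1{K'(k)}\int_k^w\frac{dx}{\sqrt{(x^2-k^2)(1-x^2)}}\qquad\text{at }\zeta=iw,\ k<w<1,\tag{12}$$
$$-\partial_{|z|}G_k(e^{i\omega})=\frac1{K'(k)\sqrt{1-k^2\sin^2\omega}}.\tag{13}$$

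**The case $\delta=\delta_+(\kappa)$** — Here $r=\ln2-I$. Define
$$U(z)=-\frac12\int_0^\kappa G_k(z)K'(k)g(k)\,dk\quad(|z|\le1),\qquad U(z)=\ln|z|+U(1/z)\quad(|z|>1).$$
This function is continuous and vanishes on the unit circle. It is subharmonic on each side of the circle and harmonic close to it on each side. By (13) and (10), its radial derivative from inside is
$$\frac12\int_0^\kappa\frac{g(k)\,dk}{\sqrt{1-k^2\sin^2\omega}}\le\frac12\int_0^1\frac{g(k)\,dk}{\sqrt{1-k^2}}=\frac12.\tag{14}$$
The radial derivative from outside is one minus the left side. The jump is nonnegative, so $U$ is subharmonic on $\mathbb C$.

Take $z=iy$ with $0\le y<1$, and put $w=2y/(1+y^2)$. By (12), Fubini's theorem and (10),
$$\int_0^w(1-G_k(iy))K'g\,dk=\int_0^w\frac{1-\sqrt{1-x^2}}{x\sqrt{1-x^2}}\,dx=\ln\frac2{1+\sqrt{1-w^2}}=\ln(1+y^2).$$
Since $G_k(iy)=1$ for $k\ge w$,
$$U(iy)=-I+\frac12\int_0^{\min(\kappa,w)}(1-G_k(iy))K'g\,dk\le r+\ln H(iy),$$
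with equality on $S_\kappa$. By symmetry the inequality holds on the whole imaginary axis. In each of the left and right half-planes, $U-\ln H$ is subharmonic and bounded, so the inequality holds everywhere. Clearly $U\le\ln\max(1,|z|)$. Thus $V=U$ satisfies (a).

Inside the disk, $U$ is harmonic off $S_\kappa$. It equals $\Omega_r$ on $S_\kappa$ and on the circle. By the maximum principle, $U$ dominates every subharmonic minorant of $\Omega_r$ on the open disk, which gives (b). Schwarz reflection across the circle, together with (14) at $\omega=0$ and (9), gives (c).

**The case $\delta=\delta_-(\kappa)$** — Here $r=I$. With the same $U$, put
$$V(z)=U(Tz)+\ln|(1+z)/2|+I.$$
The singularity at $-1$ is removable. By (8), the same transformation takes $\Omega_{\ln2-I}$ to $\Omega_I$. So (a) and (b) carry over from $U$.

The equality on $S_\kappa$ shows that $V$ vanishes on an arc of the circle around $1$. Its restriction to $D_+$ therefore extends harmonically across that arc. At $z=1-\epsilon$ we have $\zeta(Tz)=\epsilon+O(\epsilon^2)$. By (11) and monotone convergence,
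$$V(1-\epsilon)=\frac\epsilon2\int_0^\kappa\frac{g(k)}k\,dk-\frac\epsilon2+o(\epsilon)=-\epsilon\delta_-+o(\epsilon).$$
This gives (c). ∎

## VI Proof of Theorem 2

For $m:\{0,1\}^\ell\to\mathbb R$, let $\hat m(\xi)=\sum_xm(x)(-1)^{\xi\cdot x}$. In this section $\|\cdot\|_1$ is an unnormalised sum. Call $m$ *radial* if it depends only on the Hamming weight $|x|$. Fourier inversion gives
$$\Phi_m(z):=\sum_xm(x)z^{|x|}=2^{-\ell}\sum_\xi\hat m(\xi)(1+z)^{\ell-|\xi|}(1-z)^{|\xi|}.\tag{15}$$

### VI.1 Below the threshold

**Lemma F.** *If $R<J(\delta)$, there is $c>0$ such that, for large $\ell$, some kernel $W(s,t)=b(s\oplus t)$ with $b$ radial satisfies*
$$|1-W(s,t)|\le\mathbf 1[|s\oplus t|>\delta\ell]+e^{-c\ell},\qquad n\gamma_2^*(W)\le e^{-c\ell},\qquad\|W\|_2\le e^{-c\ell}.$$

*Proof.* Choose $\delta<\delta_1<\delta_2<\delta_3<\frac12$ with $J(\delta_3)>R$ and $\delta_3\ne\frac12-\frac1\pi$. Take $r$ and $V$ from Lemma E at $\delta_3$. Consider the norm
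$$|||m|||=\max\big(\|m\|_1,\ e^{-r\ell}\|\hat m\|_1\big).$$
Suppose $|||m|||\le1$. The two expressions in (15) give $\ell^{-1}\ln|\Phi_m|\le\Omega_r$. By Lemma E(b,c), there is $\tau_0\in(0,1)$, independent of $\ell$ and $m$, such that
$$|\Phi_m(e^{-\tau-i\omega})|\le e^{-\delta_2\tau\ell}\qquad\text{for }0<\tau\le\tau_0,\ |\omega|\le\tau_0.$$
For all other $\omega$ we still have $|\Phi_m(e^{-\tau-i\omega})|\le1$.

Let $\chi(x)=\Pr(|x|+\sqrt\ell\,G\le\delta_1\ell)$, with $G$ standard normal. Laplace inversion along the line $\zeta=\tau+i\omega$ gives
$$\sum_xm(x)\chi(x)=\frac1{2\pi}\int_{\mathbb R}\Phi_m(e^{-\zeta})\,e^{\ell(\delta_1\zeta+\zeta^2/2)}\,\frac{d\omega}\zeta.$$
Fix $0<\tau\le\min(\tau_0,\delta_2-\delta_1)$ with $\delta_1\tau+\tau^2/2\le\tau_0^2/4$. The integrand has modulus at most $\tau^{-1}e^{-\ell(\delta_2-\delta_1)\tau/2}$ for $|\omega|\le\tau_0$, and at most $\tau^{-1}e^{-\ell\omega^2/4}$ elsewhere. So, for some $c'>0$ and all large $\ell$, every $m$ satisfies $|\sum m\chi|\le e^{-c'\ell}|||m|||$.

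The dual of a maximum of two norms is the infimal convolution of their duals. Hence there is $b$ with
$$\|\chi-b\|_\infty+e^{r\ell}\,2^{-\ell}\|\hat b\|_\infty\le e^{-c'\ell}.$$
Averaging over coordinate permutations makes $b$ radial. Minimising the left side over radial $b$ is the linear program mentioned after Theorem 2.

The operator with kernel $W$ on $L^2(\mu)$ has norm $2^{-\ell}\|\hat b\|_\infty$. Applying it to each coordinate of a factorisation shows that this norm bounds $\gamma_2^*(W)$. Since $n\le e^{r\ell}$, the second claim follows.

The first claim holds because $0\le\chi\le1$ and $1-\chi(x)$ is exponentially small for $|x|\le\delta\ell$. The third holds because $\delta_1<\frac12$, so the uniform average of $\chi^2$ is exponentially small. ∎

**Proof of part (i)** — Lemma F gives the bound on $\Psi_n$. All rows and columns of its kernel have norm $\|W\|_2$, so we may take $\bar w=\|W\|_2$ in Lemma C.

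Suppose first that there are at most $N$ possible records in total. Halfspaces induce at most $(N^2+1)^{d+1}$ loss kernels on pairs of records. The event $h(x)=1$ compares a number determined by $a$ with a number determined by $b$. Replace these numbers by their ranks, written in binary, and split the comparison according to the first differing bit. This writes $\mathbf 1[h(x)=1]$ as a sum of $\lceil\log_2N\rceil$ kernels, each an inner product of vectors that are zero or standard basis vectors. Since
$$\mathbf 1[h(x)\ne y]=\tfrac{1+y}2-y\,\mathbf 1[h(x)=1],$$
Lemma C applies with $\Gamma=O(\ln N)$ and $\Lambda=O(d\ln N)$. The excess error of $\hat h$ is at most twice the uniform deviation. If $\ln N=O(\ell)$, its expectation is therefore at most $2\eta+dn^{-c}$ for some $c>0$.

Now take a general domain. For each $(s,t)$ in the support, draw a table of $n^3$ independent samples from $P(\cdot\mid s,t)$. Do the same for each $Q_{\mathsf A}(\cdot\mid s)$ and each $Q_{\mathsf B}(\cdot\mid t)$. Replace these conditional laws by the uniform laws on their tables. The new domain has the same identifier laws, and $\ln N=O(\ell)$.

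A sample of size $n$ from the new domain uses some table entry twice with probability at most $1/n$. Replacing repeated entries by fresh draws gives an exact sample from the original domain. By the Vapnik–Chervonenkis inequality, the errors of halfspaces in the two domains differ uniformly by $O(\sqrt{d/n^3})$ in expectation. The bound follows after decreasing $c$. ∎

### VI.2 Above the threshold

**Lemma G.** *If $R>J(\delta)$, there are $R'<R$ and radial functions $m=m_\ell$ such that, as $\ell\to\infty$,*
$$\sum_xm(x)=1,\qquad\|m\|_1\to1,\qquad\sum_{|x|>\delta\ell}|m(x)|\to0,\qquad\|\hat m\|_1=O(2^{R'\ell}).$$

*Proof.* We construct one polynomial, independent of $\ell$, and take its powers.

Choose $\delta_0<\delta$ with $J(\delta_0)<R$ and $\delta_0\ne\frac12-\frac1\pi$. Take $r$ and $V$ from Lemma E at $\delta_0$. Fix a rational $\epsilon>0$ with $\delta_0+3\epsilon<\delta$. For all small $\tau>0$ we have $V(e^{-\tau})\ge-(\delta_0+\epsilon)\tau$.

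**Step 1: from $V$ to a polynomial** — For all large $k$, there is a polynomial $f_0$ of degree at most $k$ with
$$|f_0|\le e^{k\Omega_r}\ \text{ on }\mathbb C,\qquad|f_0(e^{-\tau})|\ge e^{-k(\delta_0+2\epsilon)\tau}.\tag{16}$$
This is the standard discretisation of a potential (see Saff and Totik, 1997), and we recall the argument.

Let $[z,\zeta]$ be the chordal distance. By Lemma E(a), the function $V(z)-\frac12\ln(1+|z|^2)$ is continuous on the Riemann sphere. By Riesz representation it equals a constant plus $\int\ln[z,\zeta]\,d\sigma(\zeta)$, where $\sigma$ is a probability measure on the unit circle and the extended imaginary axis. Let $\sigma_k\to\sigma$ weakly, with $\sigma_k$ uniform on $k$ points of this set.

Truncate the kernel to $\ln\max([z,\zeta],\iota)$. As $\iota\downarrow0$, its $\sigma$-potential converges uniformly to the untruncated one, by Dini's theorem. For fixed $\iota$, its $\sigma_k$-potential converges uniformly to its $\sigma$-potential, by equicontinuity. Hence, uniformly in $z$,
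$$\int\ln[z,\zeta]\,d\sigma_k\le\int\ln[z,\zeta]\,d\sigma+o(1).$$
At $z=e^{-\tau}$, which is off the support, the two integrals differ by $o(1)$. Finally, $(1+|z|^2)^{k/2}\exp\big(k\int\ln[z,\zeta]\,d\sigma_k\big)$ is the modulus of a polynomial of degree at most $k$. A constant multiple of that polynomial satisfies (16).

**Step 2: a peak at $1$** — Take $k$ with $\epsilon k$ an integer, and put $f_1(z)=f_0(z)\big(\frac{1+z}2\big)^{\epsilon k}$. Then $|f_1|\le1$ on the unit disk. Let $z_0$ maximise $|f_1|$ on the circle $|z|=e^{-\tau}$. By (16),
$$|f_1(z_0)|\ge|f_1(e^{-\tau})|\ge e^{-k(\delta_0+3\epsilon)\tau}.\tag{17}$$
Since $|f_0(z_0)|\le1$, this forces $|(1+z_0)/2|\ge e^{-\tau/\epsilon}$. So $z_0\to1$ as $\tau\to0$, uniformly in $k$. Fix $\tau$ small enough that
$$r':=r+\tau+|1-z_0|<R\ln2.$$

The number $\Delta=z_0f_1'(z_0)/f_1(z_0)$ is real, because $z_0$ is a maximum on its circle. By Hadamard's three circles theorem, $x\mapsto\ln\max_{|z|=e^x}|f_1|$ is convex. The function $\ln|f_1(z_0e^{x+\tau})|$ touches it from below at $x=-\tau$, with slope $\Delta$. Comparing with the chord from $-\tau$ to $0$ and using (17) gives $\Delta\le k(\delta_0+3\epsilon)$.

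Let $f_2(z)=f_1(z_0z)/f_1(z_0)$, and let $\bar f_2$ be the polynomial with the conjugate coefficients. Define
$$f(z)=\frac{1+z}2\,f_2(z)\bar f_2(z),\qquad k'=2k(1+\epsilon)+1.$$
The polynomial $f$ is real and has degree at most $k'$. Fix $k$ large. Then
$$f(1)=1,\qquad|f(e^{i\omega})|\le|\cos(\omega/2)|,\qquad a:=f'(1)=2\Delta+\tfrac12<\delta k'.\tag{18}$$
Since $|z|\le2H(z)$, we have $H(z_0z)\le(1+|1-z_0|)H(z)$. Together with (16) and (17), this gives
$$|f(z)|\le\big(e^{r'}H(z)\big)^{k'}\qquad\text{on }\mathbb C.\tag{19}$$

**Step 3: powers** — Let $j=\lfloor\ell/k'\rfloor$. Let $m$ be the radial function with $\Phi_m=f^j=\sum_uw_uz^u$. Its sum is $f(1)^j=1$.

For $|z|=1$, equations (8) and (19) and the bound $H\ge\frac12$ give
$$\Big|\sum_\xi\hat m(\xi)z^{|\xi|}\Big|=\big|(1+z)^\ell\,\Phi_m(Tz)\big|\le2^{k'}e^{r'\ell}.$$
Each coefficient of this polynomial obeys the same bound. As $\hat m$ is radial, $\|\hat m\|_1\le(\ell+1)2^{k'}e^{r'\ell}$. This proves the last claim.

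The other two claims follow from a local limit theorem for signed sequences (compare Diaconis and Saloff-Coste, 2014). Put $F(\omega)=e^{-ia\omega}f(e^{i\omega})$. By (18), $|F(\omega)|\le e^{-\omega^2/8}$ on $[-\pi,\pi]$. Since $f$ is real, $F(\omega)=1-\varsigma^2\omega^2/2+O(|\omega|^3)$ with $\varsigma^2$ real, and then $\varsigma^2\ge\frac14$. Fourier inversion and dominated convergence give, uniformly in $u$,
$$\sqrt j\,w_u=\frac1{\sqrt{2\pi}\,\varsigma}\exp\Big(-\frac{(u-aj)^2}{2\varsigma^2j}\Big)+o(1).$$
So for each fixed $A$, the sum of $|w_u|$ over $|u-aj|\le A\sqrt j$ is at most $1+o(1)$.

Since $|F'(\omega)|=O(|\omega|)$, Parseval's identity gives
$$\sum_u(u-aj)^2w_u^2=\frac1{2\pi}\int_{-\pi}^\pi|(F^j)'|^2\,d\omega=O(\sqrt j).$$
By Cauchy–Schwarz, the sum of $|w_u|$ over $|u-aj|>A\sqrt j$ is $O(A^{-1/2})$, uniformly in $j$. Let $j\to\infty$ and then $A\to\infty$. We obtain $\|m\|_1=\sum_u|w_u|\to1$. Because $a<\delta k'$, the absolute mass beyond $\delta\ell$ tends to zero. ∎

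**Proof of part (ii)** — With $m$ from Lemma G, set
$$M(s,t)=2^\ell\,m(s\oplus t)/\|m\|_1.$$
Then $|M|$ is the density of a coupling $\rho$ of uniform laws, and $\rho\in\mathcal N_\ell(\delta,\eta)$ for large $\ell$. Also $\langle M,1\rangle\to1$. Expanding $M$ in characters gives
$$\gamma_2(M)\le\|\hat m\|_1=o(n/\ln n).$$
Lemma A, with $M_2=0$, shows that $\Psi_n\to1$.

Suppose $q<1$. Lemma D, with $M_2=0$, gives $\mathrm{TV}(\mathbf P_1,\mathbf P_{-1})\to0$. Under $P_\sigma$, the halfspace $h=\sigma v$ has error $(1-\langle M,1\rangle)/2=o(1)$. On the other hand, $P_{-1}$ is $P_1$ with the label reversed, so the errors of any classifier under these two laws sum to one. Every learner therefore has average error at least $\frac12-o(1)$ over the two priors, and at least this error on some domain in their support.

If $q=1$, fix $p\in(0,\min(\eta,1))$ and apply the construction with overlap $1-p$. Regard $(1-p)P_\sigma+p\,Q_{\mathsf A}\otimes Q_{\mathsf B}$ as the law of the common entities. Its identifier marginal lies in $\mathcal N_\ell(\delta,\eta)$ for large $\ell$. The files have the same law as before, and all errors change by at most $p$. Let $p\to0$ slowly. ∎

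## VII Proof of Theorem 3

Fix a common entity, with records $(a,b)$. Reveal to the algorithm all other true links. What remains is to find $b$ among $N+1$ candidates in random order, where $N\sim\mathrm{Bin}(n-1,1-q)$. The other $N$ candidates are independent samples from the marginal $P_{\mathsf B}$, and the remaining records carry no further information.

Let $\Lambda(a,b)=P(a,b)/(P_{\mathsf A}(a)P_{\mathsf B}(b))$. If $b$ were independent of $a$, every rule would succeed with probability $1/(N+1)$. A change of measure therefore bounds the success probability by
$$P(\Lambda>D)+D\,\mathbb E\frac1{N+1}\le P(\Lambda>D)+\frac D{(1-q)n},$$
for any $D>0$. Moreover,
$$\Lambda(a,b)\le\frac{L_\rho(s,t)}{P(x_{\mathsf A},y\mid s)\,P(x_{\mathsf B}\mid t)}.$$

Fix $\epsilon>0$ with $1-h_2(\delta')+3\epsilon<R$. By the law of large numbers, $L_\rho(s,t)\le2^{\ell(1-h_2(\delta')+\epsilon)}$ with probability $1-o(1)$. The features take $2^{o(\ell)}$ values, so each factor in the denominator is at least $2^{-\epsilon\ell}$ with probability $1-o(1)$. With $D=2^{\ell(1-h_2(\delta')+3\epsilon)}$, both terms of the bound tend to zero. ∎
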